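# Asymmetrically-Relaxed Distribution Alignment Needs Large Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically-relaxed alignment copes with label shift in domain adaptation by asking only that the target-to-source density ratio of the encodings be at most $1+\beta$. Encoders are trained on minibatches, and exact matching can be enforced by a loss that sees two points from each domain. We show that relaxed alignment has no such loss. On a latent space with $k$ points, the smallest batch size at which some loss scores every aligned pair below every pair that violates the constraint by $\epsilon$ is
$$\Theta\Big(1+\sqrt{k}\,\min\big\{\beta/\epsilon,\sqrt{\beta/\epsilon}\big\}\Big),$$
for $\beta\le\epsilon k$ and $\epsilon$ bounded away from $1$. Below this order, aligned pairs and pairs with $99\%$ of the target outside the source support can be mixed to give identically distributed batches. For fixed $\beta$ and $\epsilon$, the best separation at larger batch sizes $m$, up to order $k/\log k$, is $\exp(-\Theta(k/m))$. With an adversarial critic of $s\ge\log_2k$ bits it is $\min\{1,ms/k\}$, up to logarithmic factors.

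## 1 Introduction

Many methods for unsupervised domain adaptation train an encoder to give source and target data the same distribution in a latent space. When the class proportions differ, this forces errors on the target. Wu, Winston, Kaushik and Lipton (2019), cited below as WWKL, proposed to require only $p_T^\phi\le(1+\beta)p_S^\phi$. They bounded the target error under this condition and a connectedness assumption. They also constructed *$\beta$-admissible* distances, which vanish exactly when the condition holds.

Those results concern population distributions, whereas stochastic gradient descent minimizes the expectation of whatever is computed on a minibatch. WWKL point out that their own procedure of reweighting a batch by sorting lacks a justification at this level. The same issue arises for later methods that solve an unbalanced or partial transport problem within each batch (Fatras et al., 2021; Nguyen et al., 2022).

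For exact matching there is a well-known remedy. The squared maximum mean discrepancy has an unbiased estimator that uses two points per domain and no critic (Gretton et al., 2012). One might hope to find a relaxed counterpart, or to debias the existing procedures. We determine how far any such improvement can go. Our contributions are:

- We find, up to constants, the batch size at which relaxed alignment can first be enforced without a critic, as a function of $\beta$, the violation $\epsilon$ and the number $k$ of latent points.
- We show that above this threshold the difference in loss between aligned and violating pairs remains superpolynomially small until the batch size has order $k/\log k$.
- We determine the trade-off between batch size and critic size in adversarial training, up to logarithmic factors. It separates relaxed from exact alignment quadratically.
- We construct adaptation problems, satisfying the assumptions of WWKL, on which the population objective selects a perfect encoder while a given minibatch loss has no appreciable preference for it over an encoder that is almost always wrong.

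## 2 Preliminaries

We write $p=p_T^\phi$ and $q=p_S^\phi$ for the target and source distributions induced by an encoder $\phi$. Unless stated otherwise the latent space is $[k]=\{1,\dots,k\}$ with $k\ge2$. Logarithms are natural unless a base is shown.

The Chebyshev polynomial $T_n$ has the parity of $n$. It satisfies $|T_n|\le1$ and $|T_n'|\le n^2$ on $[-1,1]$, and
$$T_n(1+u)\ge\max\{1+n^2u,\ (1+u)^n\}\qquad(u\ge0).$$

**Relaxed alignment.** Let $\beta\ge0$ and $0<\epsilon<1$. A pair $(p,q)$ is

- *aligned* if $p\le(1+\beta)q$;
- *violating* if $\sum_i\big(p_i-(1+\beta)q_i\big)_+\ge\epsilon$;
- *uncovered* if $p(\{i:q_i=0\})\ge\epsilon$.

An uncovered pair is violating for every $\beta$. For a violating pair, the alignment defect $\delta_1$ in the target error bound of WWKL (their Theorem 4.3) is at least $\epsilon$.

**Minibatch objectives.** A *loss of batch size $m$* is any function $\ell:[k]^m\times[k]^m\to[0,1]$. Its expectation on $m$ samples from $p$ and $m$ from $q$, all independent, is $\mathcal L_\ell(p,q)$. The range is only a normalization, since every real function on a finite set can be rescaled. Internal randomness can be averaged out.

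An *objective with $N$ critics* is $D=\max_{j\le N}\mathcal L_{\ell_j}$. The maximum is outside the expectation, so the critic is trained perfectly on the population. A critic network stored in $s$ bits has $N\le2^s$. With such a critic, all the adversarial procedures of WWKL have this form, including sorting. The case $N=1$ includes every method that solves an optimization problem afresh on each batch.

The *gap* of $D$ is
$$\min_{(p,q)\text{ violating}}D(p,q)-\max_{(p,q)\text{ aligned}}D(p,q).$$
Let $\gamma(m,N)\in[0,1]$ be the supremum of the gap over objectives with batch size $m$ and $N$ critics. Let $m^*$ be the least $m$ with $\gamma(m,1)>0$. A positive gap is a weak requirement: the loss may be biased, and it need not vanish on aligned pairs.

## 3 A Motivating Comparison

Exact matching is compatible with very small batches.

**Proposition 3.1.** If $\beta=0$, then $\gamma(2,1)\ge\epsilon^2/k$ and $\gamma(1,4k)\ge\epsilon/(2\sqrt k)$.

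These gaps shrink with $k$, but averaging over polynomially many batches reveals them. The first comes from a loss with expectation $\|p-q\|_2^2$, which is $0$-admissible. That property is lost for every positive $\beta$.

**Proposition 3.2.** Let $\beta>0$. If the expectation of a real-valued minibatch loss vanishes on all aligned pairs, then it vanishes on all pairs.

Both propositions follow from standard arguments. The second excludes only exact admissibility. It leaves open whether a slightly biased loss on small batches could rank encoders correctly, which is the question measured by the gap.

## 4 Bounding the Batch Size

### 4.1 A general bound

Put
$$r=\beta/\epsilon,\qquad M=\sqrt k\,\min\{r,\sqrt r\}.$$
Call two distributions on a Euclidean space *$n$-equivalent* if all their moments of total degree at most $n$ agree. All our impossibility results come from one construction.

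**Construction 4.1.** Fix $\epsilon_0\in[1/2,1)$, and let $b$ be the least positive integer with $(1-1/b)^2\ge\epsilon_0$. Let $\epsilon\le\epsilon_0$, $\beta>0$, $k\ge2b$ and $n\ge1$. Set
$$t=\lfloor(k-1)/b\rfloor,\qquad a=a_0\min\{1,r\},\qquad w=C_1a^2,\qquad\theta=\frac{\epsilon}{\epsilon_0abt}.$$
The constants $a_0$ and $C_1$ depend only on $b$ and are fixed in the appendix.

1. (*Target.*) Divide the first $bt$ points into $t$ blocks of size $b$. The distribution $p$ gives mass $\theta a$ to each of these points and the remaining mass to point $k$.
2. (*Source.*) For $x\in\mathbb R^{bt}$, padded with zeros, let $R(x)=1+\theta\sum_ix_i$ and $q_x=(p+\theta x)/R(x)$.
3. (*Two laws for $x$.*) Under $\mathbb P_0$ and $\mathbb P_1$ the blocks are independent. Each is *active* with probability $w$ and *passive* otherwise. A passive block equals $0$ under $\mathbb P_0$. Under $\mathbb P_1$ it equals $a\xi$, where $\xi$ has the entry $b-1$ in a uniformly random position and $-1$ elsewhere. Active blocks are nonnegative. Their distributions, given by Lemma A.3, make the two block laws $\mu_0$ and $\mu_1$ $n$-equivalent.

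Under either law $R\ge1$ and $q_x$ is a probability distribution. Since $\theta rat=\beta/(\epsilon_0b)\le\beta$,
$$x\ge0\ \text{ and }\ \textstyle\sum_ix_i\le rat\quad\Longrightarrow\quad(p,q_x)\text{ is aligned}.\tag{1}$$
A block of the form $a\xi$ removes the source from $b-1$ of its points. Since $(1-1/b)^2\epsilon/\epsilon_0\ge\epsilon$,
$$\text{all but at most }t/b\text{ blocks have the form }a\xi\quad\Longrightarrow\quad(p,q_x)\text{ is uncovered}.\tag{2}$$

**Theorem 4.2.** For every $\epsilon_0\in[1/2,1)$ there is $c>0$ such that, for all $k\ge2$, $0<\epsilon\le\epsilon_0$ and $0\le\beta\le\epsilon k$,
$$cM<m^*\le M+3.$$
Moreover, for every integer $1\le m\le cM$ there are a target $p$ and two priors $\Pi_0,\Pi_1$ on sources such that $(p,q)$ is always aligned under $\Pi_0$, always uncovered under $\Pi_1$, and
$$\int q^{\otimes m}\,d\Pi_0(q)=\int q^{\otimes m}\,d\Pi_1(q).\tag{3}$$

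The identity (3) is exact, so averaging a loss over more batches cannot help. It also applies to a loss that is given the whole target distribution. Within the range of the theorem, a bounded batch size suffices precisely when $\beta=O(\epsilon/\sqrt k)$.

The idea is that relaxed alignment leaves a $\beta/(1+\beta)$ fraction of the source unconstrained. Placing this mass at many scales can imitate the low-order moments created by holes in the support. The difficulty is that (1) and (2) must hold with probability one, because an exceptional event of any positive probability leaves room for a positive gap. We therefore build the active blocks from exponential variables with scales up to $O(m)$. Gaussian quadrature then removes their tails without changing any moment of degree at most $m$, at a total cost of $O(m^2)$ in $\sum_ix_i$.

The next theorem describes what larger batches and critics can achieve.

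**Theorem 4.3.** Fix $\beta>0$ and $0<\epsilon<1$. There are $c,C>0$ such that the following hold for all $k\ge2$.

(a) If $C\sqrt k\le m\le ck/\log k$, then
$$e^{-Ck/m}\le\gamma(m,1)\le e^{-ck/m}.$$

(b) For all $m,N\ge1$,
$$c\min\Big\{1,\frac{m\lfloor\log_kN\rfloor}{k}\Big\}\le\gamma(m,N)\le C\,\frac{m\log(2N)\log k}{k}.$$

For fixed $\epsilon$, the comparison with Proposition 3.1 is as follows.

| | Exact matching | Fixed $\beta>0$ |
|---|---|---|
| Least batch size, no critic | at most $2$ | $\Theta(\sqrt k)$ |
| Gap, no critic, $m$ as in (a) | $\Omega(1/k)$ | $\exp(-\Theta(k/m))$ |
| Gap, $m=1$ and $4k\le N\le k^{O(1)}$ | $\Omega(k^{-1/2})$ | $\tilde\Theta(k^{-1})$ |

### 4.2 Example of a failure to select the perfect encoder

The impossibility results apply to any latent space that contains $k$ points. The unit ball of $\mathbb R^d$ contains at least $\rho^{-d}$ points at mutual distance at least $\rho$. An uncovered pair on these points has $W_\beta\ge\epsilon\rho$, where $W_\beta$ is the relaxed Wasserstein distance of WWKL. For fixed $\beta>0$, a loss that ranks all pairs with $W_\beta=0$ below all pairs with $W_\beta\ge\rho/2$ thus needs batch size $\Omega(\rho^{-d/2})$.

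The obstruction already appears when choosing between two groups of features. Assumption 4.4 of WWKL asks that the target support be a finite disjoint union of connected clusters, each with a constant label and each meeting the source support.

**Corollary 4.4.** For every $\beta>0$ there is $c>0$ with the following property. Let $\ell$ be a measurable $[0,1]$-valued loss on the latent space $\mathbb R^{d+1}$, with batch size $m\le c2^{d/2}$, and let $0<\delta\le1/3$. Let $\phi_0,\phi_1$ be the two projections of $\mathbb R^{d+1}\times\mathbb R^{d+1}$, and let $h(z)=\mathbf 1\{z_1>0\}$. There is an adaptation problem satisfying that assumption in which:

1. both $h\circ\phi_0$ and $h\circ\phi_1$ have zero source error, and both encoders separate the source classes by distance at least $2$;
2. $\phi_0$ has $W_\beta=0$ and target error $0$;
3. $\phi_1$ has $W_\beta\ge1$ and target error at least $1-\delta$;
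4. $\mathcal L_\ell(p_T^{\phi_1},p_S^{\phi_1})\le\mathcal L_\ell(p_T^{\phi_0},p_S^{\phi_0})+\delta$.

The population objective prefers $\phi_0$ by a constant, while $\delta$ can be arbitrarily small. The first latent coordinate reveals the source labels and the target predictions, so the example also covers losses that use them.

## 5 Asymmetrically-relaxed minibatch losses

We now construct the losses that attain the bounds of Section 4. They establish tightness, and we make no claim about their practical performance.

### 5.1 Chebyshev losses

Let $\beta>0$ and $y_i=((1+\beta)q_i-p_i)/\beta$, so that $\sum_iy_i=1$. An aligned pair has all $y_i\in[0,1]$. A violating pair has $\sum_iy_i^-\ge1/r$, where $y^-=\max\{-y,0\}$. Let $m$ be the least even integer greater than $M+1$.

If $r\ge1$, take
$$F=\sum_iT_m(1-2y_i).$$
Aligned pairs have $F\le k$. On the whole real line $T_m(1-2y)\ge-1+2m^2y^-$, so violating pairs have $F\ge-k+2m^2/r>k$.

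If $r<1$, take
$$F=\frac12\sum_iy_i\big(1-T_{m-1}(1-2y_i)\big).$$
Each term is nonnegative because $m-1$ is odd. It is at most $y_i$ when $y_i\in[0,1]$, and at least $(m-1)^2y_i^2$ when $y_i<0$. Aligned pairs therefore have $F\le1$. By Cauchy–Schwarz, violating pairs have $F\ge(m-1)^2/(kr^2)>1$.

**Minibatch training.** Let $z_j\sim p$ and $z_j'\sim q$ be the $j$th pair of samples. For fixed $i$, the variables
$$\big((1+\beta)\mathbf 1\{z_j'=i\}-\mathbf 1\{z_j=i\}\big)/\beta,\qquad j\le m,$$
are independent with mean $y_i$. Replace each power $y_i^l$ in $F$ by the product of the first $l$ of them, and rescale. This gives a loss with positive gap. Together with Proposition 3.1, it proves $m^*\le M+3$.

### 5.2 First-hit losses

Write $\kappa=1+\beta$, $v=p-\kappa q$ and $s=(p+q)/2$. Given $g$ pairs of samples, choose one point from each pair by a fair coin. For $A\subseteq[k]$, look at the first chosen point that lies in $A$. Let $Y_A=1/\kappa$ if it is a target point, $Y_A=-1$ if it is a source point, and $Y_A=0$ if there is none. Then
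$$u_A:=\mathbb EY_A=\frac{v(A)}{2\kappa}\sum_{j=0}^{g-1}(1-s(A))^j.$$
For an aligned pair, $u_A\in[-1,0]$ for all $A$.

For a violating pair, the set $I=\{i:v_i>\epsilon s_i/2\}$ has $v(I)\ge\epsilon/2$. Since $(1-s(A))^g\le1/(1+gs(A))$, the geometric sum is at least $g/(1+gs(A))$. Hence
$$u_A\ge\frac1{4\kappa}\min\{g\,v(A),\ \epsilon/2\}\qquad(\emptyset\ne A\subseteq I).\tag{4}$$

**Adversarial training.** Suppose $n=\lfloor\log_kN\rfloor\ge1$, and take $g=m$. Use the losses $(1+Y_A)/2$ for $1\le|A|\le n$. There are at most $k^n\le N$ of them. For a violating pair, let $A$ consist of the $\min\{n,|I|\}$ points of $I$ with the largest $v_i$. Then $v(A)\ge(\epsilon/2)\min\{1,n/k\}$. By (4), the gap is at least $\frac{\epsilon}{16\kappa}\min\{1,mn/k\}$. This proves the lower bound in Theorem 4.3(b).

**Training without a critic.** In the range of Theorem 4.3(a), let $n=\lceil24\kappa k/(\epsilon m)\rceil$. For $C$ large we have $n\le m$, so $g=\lfloor m/n\rfloor\ge m/(2n)$. Set
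$$F=\sum_iT_n(1+2u_{\{i\}}).$$
Every term is at least $-1$, and aligned pairs have $F\le k$. For a violating pair, (4) leaves two cases.

- If $gv_i\le\epsilon/2$ for all $i\in I$, the terms indexed by $I$ sum to at least $n^2g\epsilon/(4\kappa)\ge3k$.
- Otherwise one term is at least $(1+\epsilon/(4\kappa))^n$. This is at least $3k$ for $c$ small, because $n\ge(\log k)/c$.

In both cases $F\ge2k$.

The polynomial $T_n(1+2u)$ has negative roots and equals $1$ at $u=0$. Its coefficients are therefore positive, and they sum to $T_n(3)\le6^n$. Split the batch into $n$ groups of $g$ pairs, and estimate each power of $u_{\{i\}}$ by a product over distinct groups. This estimator of $F$ is unbiased and bounded in absolute value by $k6^n$. After rescaling, its gap is at least $6^{-n}/2$. This proves the lower bound in Theorem 4.3(a).

## 6 Related work

Bellemare et al. (2017) and Bińkowski et al. (2018) study the bias of sample-based distances, and Fatras et al. (2021) and Nguyen et al. (2022) analyze particular relaxed minibatch losses. Our bounds concern all losses and allow bias. Proposition 3.2 uses the classical polynomial argument for the nonexistence of unbiased estimators (Bickel and Lehmann, 1969).

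The closest results to Theorem 4.2 come from complexity theory, since $m^*$ is a form of threshold degree. Bouland et al. (2017) prove an unbounded-error query lower bound with exponent $1/4$ for a problem in statistical zero knowledge, with consequences for property testing. Bun, Kothari and Thaler (2018) prove a $\tilde\Omega(\sqrt k)$ bound for image size testing. It concerns approximate degree, and so does not exclude small gaps. Bun and Thaler (2019) and Sherstov and Wu (2019) prove a $\tilde\Omega(\sqrt k)$ threshold degree bound for surjectivity, where a single missing symbol already counts as a violation.

We take from these works, and from Razborov and Sherstov (2010), the plan of matching moments in each block and then correcting the exceptional inputs. Lemma A.1 is a continuous analogue of their rapidly decaying dual polynomials, and Lemma A.2(a) is of a type studied by Boppana et al. (2019). Theorem 4.2 obtains exact indistinguishability with a constant uncovered fraction and arbitrarily small $\beta$, and it has no logarithmic loss in any of the three parameters. Sums of Chebyshev polynomials, as in Section 5.1, were used for intersections of halfspaces by Klivans and Servedio (2008).

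The scale $k/\log k$ is familiar from bounded-error support estimation and tolerant testing (Valiant and Valiant, 2011; Wu and Yang, 2019; Canonne et al., 2022). Theorem 4.3(a) adapts the moment matching and Chebyshev estimators of that literature. A critic plays the role of a proof in the model of Chiesa and Gur (2018). Their repetition argument, combined with a $k/\log k$ sample bound, controls $\gamma^2$ by the right side of Theorem 4.3(b). We control $\gamma$ itself, which is what separates relaxed from exact alignment.

## 7 Conclusions

Relaxing exact matching to a density ratio bound raises the batch size needed without a critic from at most two to order $\sqrt k$, which is exponential in the latent dimension at a fixed resolution. No debiasing of a within-batch procedure avoids this. A critic restores a positive gap, whose size is governed by the product of critic size and batch size.

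These are worst-case statements, and restricted families of latent distributions may allow smaller batches. We leave open the regime $\beta>\epsilon k$, the factor of order $\log^2k$ between the bounds in Theorem 4.3(b) for $N\ge k$, and objectives that also minimize over a separately trained reweighting network.

## A Proofs

**Proof of Proposition 3.1.** A violating pair has $\|p-q\|_1\ge2\epsilon$, so $\|p-q\|_2\ge2\epsilon/\sqrt k$. With $e_i$ the standard basis vectors, $\langle e_{z_1}-e_{z_1'},e_{z_2}-e_{z_2'}\rangle$ lies in $[-2,2]$ and has mean $\|p-q\|_2^2$. Rescaling proves the first claim.

For the second, pad $p-q$ with zeros and take a Hadamard matrix of order in $[k,2k)$. By Parseval's identity, some row $f$ has $|\langle f,p-q\rangle|\ge\|p-q\|_2$. Use the losses $\frac12\pm\frac14(f(z_1)-f(z_1'))$ over all rows $f$. ∎

**Proof of Proposition 3.2.** Let $s=(p+q)/2$. Since $|p-s|=|q-s|\le s$, the pair $(s+u(p-s),\,s+u(q-s))$ is aligned for all small $u\ge0$. The expected loss is a polynomial in $u$ that vanishes on an interval. It therefore vanishes at $u=1$. ∎

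**The distribution $\nu_n$.** Let $s_*$ be the power of two in $[25n,50n)$, and let $\mathcal S=\{1,2,4,\dots,s_*\}$. Take independent variables $B_s\sim\mathrm{Bernoulli}(s^{-2})$ for $s\in\mathcal S$, and put $\sigma=\max\{s:B_s=1\}$. Define $\nu_n$ as the law of $\sigma X$, where $X$ is an independent exponential variable of mean one.

Since $\sum_{s\in\mathcal S\setminus\{1\}}s^{-2}\le1/3$, we have $\frac23s^{-2}\le\mathbb P(\sigma=s)\le s^{-2}$. Thus $\mathbb E\sigma\le2$, and the density of $\nu_n$ at $y\ge0$ is at least
$$\frac23\sum_{s\in\mathcal S}s^{-3}e^{-y/s}.\tag{5}$$

**Lemma A.1.** There is an absolute constant $C_0\ge1$ such that $|P(z)|\le C_0\int|P|\,d\nu_n$ for every complex polynomial $P$ of degree at most $n$ and every complex $z$ with $|z|\le1$.

*Proof.* Put $H=25n^2$. The shifted Legendre polynomials
$$L_j(u)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}iu^i$$
are orthogonal on $[0,1]$, have squared norm $1/(2j+1)$, and are bounded by $1$ there (Szegő, 1975). Since $\binom ji\binom{j+i}i\le(j(j+1))^i/(i!)^2$, we have $|L_j(z/H)|\le e$ for $j<5n$. Expanding a polynomial $Q$ of degree less than $5n$ in this basis gives
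$$|Q(z)|\le\sum_{j<5n}(2j+1)\frac eH\int_0^H|Q(y)|\,dy=e\int_0^H|Q(y)|\,dy.\tag{6}$$

Define the polynomials
$$J(y)=\frac{H\,(1-T_n(1-2y/H))}{2n^2y},\qquad W(y)=(1-y/H)^nJ(y)^3.$$
The polynomial $J$ has degree $n-1$, its roots lie in $(0,H]$, and $J(0)=1$. From $T_n''(1)=n^2(n^2-1)/3$ we get $-J'(0)=(n^2-1)/(3H)\le1/75$. So $W(0)=1$, the roots of $W$ are positive, and their reciprocals sum to at most $n/H+3/75\le2/25$. It follows that $|W(z)|\ge23/25$.

On $[0,H]$ we have $0\le J(y)\le\min\{1,25/y\}$. Applying (6) to $Q=PW$ yields
$$|P(z)|\le3\int_0^\infty|P(y)|\,\omega(y)\,dy,\qquad\omega(y)=\min\{1,25/y\}^3e^{-y/(25n)}.$$

It remains to compare $\omega$ with (5). If $y\le s_*$, let $s$ be the least element of $\mathcal S$ with $s\ge y$. Then $s\le\max\{1,2y\}$, so $s^{-3}e^{-y/s}\ge e^{-1}50^{-3}\omega(y)$. If $y>s_*$, then $s_*^{-3}e^{-y/s_*}\ge y^{-3}e^{-y/(25n)}\ge25^{-3}\omega(y)$. ∎

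**Lemma A.2.** Let $n,t\ge1$. Each of the following vectors of $t$ independent variables has an $n$-equivalent replacement whose coordinate sum is always bounded as stated.

(a) For $\mathrm{Bernoulli}(w)$ variables with $w\le1/2$, the replacement is binary with sum at most $n+22tw$. Any $n$ of its coordinates have the original joint law.

(b) For exponential variables of mean one, it is nonnegative with sum at most $2t+4n$.

(c) For variables of law $\nu_n$, it is nonnegative with sum at most $88t+600n^2$.

*Proof.* (a) Put $U=n+22tw$. We may assume $U<t$. Let $\pi$ be the binomial law of the sum, and let $\Lambda_0,\dots,\Lambda_n$ be the Lagrange basis polynomials for the nodes $0,\dots,n$. Obtain $\pi'$ by deleting all mass above $U$ and adding $\sum_{i>U}\pi(i)\Lambda_j(i)$ at each $j\le n$. By interpolation, $\pi'$ and $\pi$ give the same integral to every polynomial of degree at most $n$.

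For $i>n\ge j$ we have
$$|\Lambda_j(i)|=\binom ij\binom{i-j-1}{n-j}\le\binom ij2^{i-j},\qquad\pi(i)\le\pi(j)(2tw)^{i-j}\frac{j!}{i!}.$$
The amount added at $j$ therefore has absolute value at most
$$\pi(j)\sum_{u>22tw}\frac{(4tw)^u}{u!}\le\pi(j)\sum_{u>22tw}\Big(\frac{4e\,tw}u\Big)^u\le\pi(j)\sum_{u\ge1}2^{-u}=\pi(j).$$
So $\pi'$ is a probability distribution. Draw a size from $\pi'$, and then a uniformly random subset of that size. For $l\le n$, the probability that it contains $l$ given indices is determined by the $l$th factorial moment of the size, and so is unchanged. These probabilities determine the joint law of any $n$ coordinates.

(b) The sum has the Gamma law of shape $t$ and is independent of the vector divided by its sum. Replace the sum by the $n$-point Gaussian quadrature rule for this law. The rule has positive weights and nodes, and it is exact through degree $2n-1$ (Szegő, 1975).

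Its nodes are the eigenvalues of the Laguerre Jacobi matrix. That symmetric tridiagonal matrix has diagonal entries $2j+t$ for $0\le j<n$, and off-diagonal entries $\sqrt{j(j+t-1)}\le j+t/2$ for $1\le j<n$. Its row sums, and hence its eigenvalues, are at most $2t+4n$.

(c) Write the coordinates as $\sigma_iX_i$, with $\sigma_i$ defined by bits $B_{i,s}$. Independently for each $s\ge2$, replace $(B_{i,s})_{i\le t}$ using (a). Any $n$ of the $\sigma_i$ keep their joint law. The number $t_s$ of indices with $\sigma_i=s$ is now at most $n+22t/s^2$, which also holds trivially for $s=1$.

Conditionally on all the $\sigma_i$, apply (b) independently to the exponential variables in each nonempty group $\{i:\sigma_i=s\}$. Moments through degree $n$ are preserved, and the sum is at most
$$\sum_{s\in\mathcal S}s(2t_s+4n)\le\sum_{s\in\mathcal S}\Big(\frac{44t}s+6ns\Big)\le88t+600n^2.\qquad∎$$

**Lemma A.3.** Let $C_1=2b^2C_0^b$, and suppose $0<w=C_1a^2\le1/2$. There is a probability measure $\nu'\le2\nu_n^{\otimes b}$ such that
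$$\mu_0=(1-w)\delta_0+w\,\nu_n^{\otimes b}\qquad\text{and}\qquad\mu_1=(1-w)\,\mathrm{Law}(a\xi)+w\,\nu'$$
are $n$-equivalent.

*Proof.* For a real polynomial $P$ of degree at most $n$ in $b$ variables, write $\|P\|=\int|P|\,d\nu_n^{\otimes b}$. Applying Lemma A.1 in each variable gives $|P|\le C_0^b\|P\|$ on the complex unit polydisc.

The polynomial $\chi(\zeta)=\mathbb EP(\zeta\xi/b)-P(0)$ is thus bounded by $2C_0^b\|P\|$ on the unit disc. It satisfies $\chi(0)=\chi'(0)=0$, because $\mathbb E\xi=0$. Since $ab\le1$, the Schwarz lemma gives
$$|\mathbb EP(a\xi)-P(0)|=|\chi(ab)|\le w\|P\|.$$
By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, there is a real function $\psi$ with $|\psi|\le1$ such that, for all these $P$,
$$\mathbb EP(a\xi)-P(0)=w\int P\psi\,d\nu_n^{\otimes b}.$$
Taking $P=1$ shows that $\psi$ has mean zero. So $\nu'=(1-(1-w)\psi)\,\nu_n^{\otimes b}$ is a probability measure bounded by $2\nu_n^{\otimes b}$. Substitution gives $\int P\,d\mu_1=\int P\,d\mu_0$. ∎

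**Choice of $a_0$.** In Construction 4.1 we have $w\le C_1a_0^2$ and $w\le C_1a_0ra$. We fix $a_0>0$, depending only on $b$, so that
$$w\le\frac1{44b}\qquad\text{and}\qquad2000\cdot5^b\,w\le\frac{ra}2.\tag{7}$$

**Proof of Theorem 4.2.** The upper bound was proved in Section 5.1. Let $1\le m\le cM$, which forces $\beta>0$. Since $r\le k$, we have $M\le k$. For $c$ small it follows that $k\ge2b$, $t\ge k/(2b)$ and $m\le t/(2b)$. Also $rat=a_0M^2t/k\ge a_0M^2/(2b)$. After decreasing $c$ in terms of $b$ alone,
$$(88b+600)m^2\le rat/2.\tag{8}$$

Use Construction 4.1 with $n=m$. The product laws $\mathbb P_0$ and $\mathbb P_1$ are $m$-equivalent. In both, replace the activity indicators using Lemma A.2(a). A monomial of degree at most $m$ involves at most $m$ blocks, so its expectation is unchanged. The number of active blocks is now always at most $m+22tw\le t/b$. By (2), the modified $\mathbb P_1$ always gives an uncovered pair.

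Under the modified $\mathbb P_0$, condition on the indicators. The coordinates in active blocks are independent with law $\nu_m$, and we replace them using Lemma A.2(c). Moments through degree $m$ are again unchanged. By (7) and (8), we now always have $x\ge0$ and
$$\sum_ix_i\le88b(m+22tw)+600m^2\le rat.$$
By (1), the pair is always aligned.

The two modified laws give the same value $Z$ to $\mathbb ER(x)^m$. Reweight each by $R(x)^m/Z$, and let $\Pi_i$ be the resulting law of $q_x$. For any $z\in[k]^m$,
$$\int\prod_{j=1}^mq_{z_j}\,d\Pi_i(q)=\frac1Z\,\mathbb E\prod_{j=1}^m(p+\theta x)_{z_j},$$
where the expectation is under the modified $\mathbb P_i$. The product on the right has degree at most $m$ in $x$, so the value does not depend on $i$. This proves (3).

Every loss of batch size $m$ therefore has the same average under $\Pi_0$ and $\Pi_1$, and its gap cannot be positive. Hence $m^*>cM$. When $cM<1$ this inequality is trivial. ∎

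For Theorem 4.3 we use the unmodified product laws and compare high powers of the loss. In the next lemma and in the proof of that theorem, constants depend only on $\beta$ and $\epsilon$, and $C$ may change from line to line.

**Lemma A.4.** There are $c_1,C>0$ with the following property. For all sufficiently large $k$ and all positive integers $m,N,\lambda,n$ with $n\ge2\log_2k$ and $\lambda mn\le c_1k$,
$$\lambda\,\gamma(m,N)\le3\log N+Ck2^{-n}+Ce^{-c_1k/n}.$$

*Proof.* Use Construction 4.1 with $\epsilon_0=\max\{\epsilon,1/2\}$. Since $\theta=O(1/k)$, taking $c_1$ small ensures that
$$\tau:=2\lambda m\theta\le\frac1{200n}.$$

*Exceptional events.* Let $0\le u\le1/(100n)$. Then $u\sigma\le1/2$, so
$$\int e^{uy}\,d\nu_n=\mathbb E\frac1{1-u\sigma}\le1+4u.$$
We have $(1+4u)^b\le1+5^bu$ and $\nu'\le2\nu_n^{\otimes b}$. Passive blocks have coordinate sum zero and $\ell_1$ norm at most $2$. Using (7), for $i=0,1$,
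$$\int e^{u\|y\|_1}\,d\mu_i\le C,\qquad\mathbb E_i\,e^{u\sum_jx_j}\le(1+2w5^bu)^t\le e^{urat/2}.\tag{9}$$

Let $\Omega_0$ be the event $\sum_jx_j>rat$, and let $\Omega_1$ be the event that more than $t/b$ blocks are active. Markov's inequality and (9) give $\mathbb P_0(\Omega_0)\le e^{-rat/(200n)}$. Hoeffding's inequality gives $\mathbb P_1(\Omega_1)\le e^{-t/(2b^2)}$. Both probabilities are at most $e^{-4c_2k/n}$, for some $c_2>0$ that does not depend on $c_1$.

By (9) with $u=\tau$, we also have $\mathbb E_iR^{2\lambda m}\le e^{\lambda m\theta rat}\le e^{\beta\lambda m}$. Put
$$\delta=\max_i\mathbb E_i\big[R^{\lambda m}\mathbf 1_{\Omega_i}\big].$$
Take $c_1\le c_2/(1+\beta)$, and note that $k/n\ge1/c_1$. Cauchy–Schwarz gives
$$2^\lambda\delta\le e^{(1+\beta)\lambda m-2c_2k/n}\le e^{-c_1k/n}\le\frac12.\tag{10}$$

*Replacing one block.* For a loss $\ell$, let $\bar\ell(z)$ be its average over the target batch when the source batch is $z$. Define the polynomial
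$$K_\ell(x)=R(x)^m\big(1+\mathcal L_\ell(p,q_x)\big)=\sum_{z\in[k]^m}(1+\bar\ell(z))\prod_{j=1}^m(p+\theta x)_{z_j}.$$
Fix all blocks but one at values in the supports of $\mu_0$ or $\mu_1$. Write $K(y)$ for $K_\ell$ as a function of the remaining block, and let $R_0\ge1$ be the value of $R$ at $y=0$. The vector $p+\theta x$ is nonnegative at $y=0$, and $1\le1+\bar\ell\le2$. So $K(0)\ge R_0^m$, and for every complex $y$,
$$|K(y)-K(0)|\le2\big((R_0+\theta\|y\|_1)^m-R_0^m\big).$$
Consequently
$$\frac{|K(y)|}{K(0)}\le2(1+\theta\|y\|_1)^m-1\le e^{2m\theta\|y\|_1}.$$
The polynomial $G=(K/K(0))^\lambda$ thus satisfies $|G(y)|\le e^{\tau\|y\|_1}$.

Apply Cauchy's estimate to $\zeta\mapsto G(\zeta y)$ on $|\zeta|=2$. It bounds the homogeneous part of $G$ of degree $j$ by $2^{-j}e^{2\tau\|y\|_1}$. The parts of degree at most $n$ have equal integrals under $\mu_0$ and $\mu_1$. By (9),
$$\Big|\int G\,d\mu_1-\int G\,d\mu_0\Big|\le C2^{-n}.$$
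Moreover $G\ge0$ on the support of $\mu_0$, so $\int G\,d\mu_0\ge(1-w)G(0)\ge1/2$. For large $k$, the ratio of the two integrals therefore lies between $e^{-C2^{-n}}$ and $e^{C2^{-n}}$. Replacing the blocks one at a time gives
$$e^{-\eta}\le\frac{\mathbb E_1K_\ell^\lambda}{\mathbb E_0K_\ell^\lambda}\le e^\eta,\qquad\eta=Ck2^{-n}.\tag{11}$$
The case $\ell=0$ gives the same comparison for $Z_i:=\mathbb E_iR^{\lambda m}\ge1$.

*Summing over critics.* Suppose $D=\max_j\mathcal L_{\ell_j}$ has gap $\gamma>0$, and let $D_0\in[0,1]$ be its maximum over aligned pairs. By (2),
$$\sum_j\mathbb E_1K_{\ell_j}^\lambda\ge(1+D_0+\gamma)^\lambda Z_1(1-\delta).$$
By (1),
$$\sum_j\mathbb E_0K_{\ell_j}^\lambda\le N(1+D_0)^\lambda Z_0(1+2^\lambda\delta).$$
Combining these with (11) gives
$$(1+\gamma/2)^\lambda\le Ne^{2\eta}\,\frac{1+2^\lambda\delta}{1-\delta}.$$
Take logarithms, and use (10) and $\log(1+\gamma/2)\ge\gamma/3$. ∎

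**Proof of Theorem 4.3.** The lower bounds were proved in Section 5.2.

For (a), apply Lemma A.4 with $\lambda=N=1$ and $n=\lfloor c_1k/m\rfloor$. If $c$ is small, the stated range forces $k$ and $k/m$ to be large and gives $n\ge2\log_2k$. Then $k2^{-n}\le2^{-n/2}$ and $c_1k/n\ge m\ge k/m$. Hence, for $c$ small enough,
$$\gamma(m,1)\le C2^{-n/2}+Ce^{-k/m}\le e^{-ck/m}.$$

For (b), take $n=\lceil2\log_2k\rceil$ and $\lambda=\lfloor c_1k/(mn)\rfloor$. If $\lambda=0$ or $k$ is bounded, the claimed bound exceeds $1$ for $C$ large. Otherwise $\lambda\ge c_1k/(2mn)$, and Lemma A.4 gives $\gamma(m,N)\le C\log(2N)/\lambda$, as required. ∎

**Proof of Corollary 4.4.** Identify $[k]$ with $\{-1,1\}^d$ and take $\epsilon=3/4$. For $c$ small, the condition $1\le m\le c\sqrt k$ puts us in the range of Theorem 4.2.

For a distribution $u$ on $[k]$, let $\bar u$ be the law of $(y,i)\in\mathbb R^{d+1}$, where $i\sim u$ and $y$ is an independent uniform sign. Averaging over the signs turns $\ell$ into a loss on $[k]$. By (3), there are an aligned pair $(p,q)$ and an uncovered pair $(p,q')$ with
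$$\mathcal L_\ell(\bar p,\bar q')\le\mathcal L_\ell(\bar p,\bar q).$$

Let the labeling function be $h\circ\phi_0$. A source point is $((y,i),(y,j))$, with $y$, $i\sim q$ and $j\sim q'$ independent. This gives item 1, and the two source encodings have laws $\bar q$ and $\bar q'$.

Fix $j_0$ with $q'_{j_0}>0$, and put $\eta=\delta/m$. To generate a target point, draw $y$ and $i\sim p$. With probability $1-\eta$, output $((y,i),(-y,i))$. Otherwise output a uniform point on the closed segment from that point to $((y,i),(y,j_0))$.

These segments are disjoint, connected and constant in label. Each ends at a source atom, because $p_i>0$ implies $q_i>0$. So the assumption of WWKL holds. The target encoding under $\phi_0$ has law $\bar p$, which gives item 2.

Under $\phi_1$, a target point is misclassified with probability at least $1-\eta$. Target mass at least $\frac34(1-\eta)\ge\frac12$ lies at distance at least $2$ from the source support, so $W_\beta\ge1$. This gives item 3.

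Finally, $p_T^{\phi_1}$ is within total variation distance $\eta$ of $\bar p$. Replacing one by the other changes the expected loss by at most $m\eta=\delta$, which gives item 4. ∎
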